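\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\sta}{star}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\Cn}{\mathcal{C}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Query-decision Regression between Small and Large Steiner Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
If the weights of a graph are hidden but we are shown a good Steiner tree for every set of at most $r$ nodes, how cheaply can we connect $k\gg r$ nodes? The case $r=2$ is the Path-to-Tree problem of Tong, Zhao and Samizadeh. For $\alpha$-approximate samples, let $\tau$ be the exponent of $k$ in the best approximation ratio that can be guaranteed on all graphs. We prove that $\tau<1$ if and only if $\alpha<\lfloor r/2\rfloor$, and that $\tau/(1-\tau)=\Theta(1/r+\log\alpha)$ whenever $r\ge10\alpha$. In particular, optimal trees on two or three terminals leave a linear loss, four terminals reduce it to at most $k^{1/2+o(1)}$, and $r$ terminals reduce it to $k^{\Theta(1/r)}$. Any fixed error in the samples leaves a polynomial loss that no fixed $r$ removes. The bounds are information-theoretic and make no assumption on the graph or its positive weights.
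\end{abstract}

\section{Introduction}
An observer of a decision-making system often sees the decisions but not the costs behind them. Inverse optimization fits costs to such observations \cite{ahuja}, and tight generalization bounds are available when future queries are drawn like past ones \cite{fatemi}. Much less is known when the future queries belong to a different problem.

\textbf{Transfer between Tasks.} Tong, Zhao and Samizadeh \cite{tong} formulated this situation as query-decision regression with task shifts (QRTS), and asked whether solutions can be translated between shortest path and minimum Steiner tree. Their theorems show that a certain hypothesis space contains a good predictor. They do not show that the samples can identify one, and the measured Path-to-Tree ratios range from about two to many thousands. The underlying question is how much the solutions of the source task \emph{determine} about the target task. A shortest path is a Steiner tree with two terminals, so we ask this question for Steiner trees with at most $r$ terminals, observed up to a factor $\alpha$ as in \cite{tong}.

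Several neighboring questions have been studied. Bodwin \cite{bodwin} and Cizma and Linial \cite{cizma} investigate which path systems arise as shortest paths. If each point of a metric ranks all others by distance, a minimum spanning tree can be approximated within $O(\log\log n)$ \cite{ghassemi}, and indeed within a constant \cite{hajiaghayi}; our samples do not supply such rankings. Generalization from small to large inputs has also been analyzed under regularity assumptions on the target function \cite{tahmasebi}. We know of no earlier sublinear guarantee for predicting large Steiner trees from small ones on general graphs.

\textbf{Contribution.} Joining $k$ terminals by observed paths gives ratio $\alpha(k-1)$. We show that a polynomial improvement is possible exactly when $\alpha<\lfloor r/2\rfloor$. We also show that the optimal exponent $\tau$ of $k$ obeys
\[
\frac{\tau}{1-\tau}=\Theta\Big(\frac1r+\log\alpha\Big)\qquad\text{for all } r\ge10\alpha ,
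\]
with absolute constants. The main tool is a splitting lemma for arbitrary finite metrics. It lets us assemble one hierarchy of terminals from many different weight functions that agree with the samples. The earlier ideas on which the proofs draw are credited where they are used. The longer proofs are in Appendix~\ref{app}.

\section{Preliminaries}
Let $G=(V,E)$ be a finite connected undirected graph with an unknown weight $w:E\to\mathbb{R}_{>0}$. For the stochastic graphs of \cite{tong}, $w$ is the mean weight. We write $d_w$ for the shortest-path metric, and $\St_w(A)$ for the minimum weight of a tree containing $A\subseteq V$. An integer $r\ge2$ and a real $\alpha\ge1$ are fixed throughout.

\begin{definition}[\textbf{Table}]
A table $R$ assigns to each $A\subseteq V$ with $2\le|A|\le r$ a tree $R(A)$ of $G$ containing $A$. The set $\Cn=\Cn(R)$ of consistent weights comprises all positive $w$ such that
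\begin{equation}\label{eq:table}
w(R(A))\le\alpha\St_w(A)\quad\text{for all such }A .
\end{equation}
\end{definition}

\begin{definition}[\textbf{Transfer Exponent}]
A model $M$ maps a graph $G$, a table $R$ and a query $S\subseteq V$ to a possibly random tree of $G$ containing $S$. Define
\[
\rho_{r,\alpha}(k)=\inf_M\ \sup\ \frac{\Ex[w(M(G,R,S))]}{\St_w(S)},
\qquad
\tau(r,\alpha)=\limsup_{k\to\infty}\frac{\ln\rho_{r,\alpha}(k)}{\ln k},
\]
where the supremum is over all $G$, $R$, $w\in\Cn(R)$ and $S$ with $2\le|S|\le k$.
\end{definition}

Since $1\le\rho_{r,\alpha}(k)\le\alpha(k-1)$, we have $0\le\tau\le1$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $r\ge2$ and $\alpha\ge1$:
\begin{enumerate}
\item[a)] $\tau(r,\alpha)<1$ if and only if $\alpha<\lfloor r/2\rfloor$;
\item[b)] $1/r\le\tau(r,1)\le1/(\lfloor r/4\rfloor+1)$;
\item[c)] if $r\ge10\alpha$, then
\[
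\frac17\Big(\frac1r+\ln\alpha\Big)\le\frac{\tau(r,\alpha)}{1-\tau(r,\alpha)}\le10^4\Big(\frac1r+\ln\alpha\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{Tables and Samples}]
A table is everything that a fixed demonstrator can reveal, so the lower bounds hold for any number of samples. The upper bounds need \eqref{eq:table} only for $A\subseteq S$. If each of these sets is drawn with probability at least $p$, then $\lceil p^{-1}\ln(k^r/\beta)\rceil$ independent samples reveal them all with probability at least $1-\beta$.
\end{remark}

\begin{remark}[\textbf{Technical Challenge}]
Even an exact table need not determine any ratio of distances. On a tree, for example, all weights have the same table. We therefore cannot estimate $w$. We must find a decision that is good for all of $\Cn$ at once, although its members may disagree about which terminals are close.
\end{remark}

We use three standard facts. The first two follow from the closed tour of $A$ of length at most $2\St_w(A)$, obtained by doubling and shortcutting an optimal tree. The third is the Moore bound.
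\begin{enumerate}
\item[(F1)] $A$ can be partitioned into at most $1+2\St_w(A)/t$ \emph{cells} of diameter at most $t$.
\item[(F2)] If $|A|\ge2$, at most $2\St_w(A)/t$ nodes of $A$ are at distance at least $t$ from all other nodes of $A$.
\item[(F3)] A multigraph with $N$ vertices and no cycle of length at most $2g$ has at most $2N^{1+1/g}$ edges. Loops and pairs of parallel edges count as cycles.
\end{enumerate}

\section{A Warm-up Case: Spanning Queries}
When all nodes are terminals and the samples are exact, it suffices to fit weights and optimize, which is the principle behind QRTS-P \cite{tong}. The analysis is the girth argument for greedy spanners \cite{althofer}.

\begin{proposition}\label{prop:warm}
Let $\alpha=1$ and $r\ge4g$ for an integer $g\ge1$. Suppose that every $R(A)$ is the unique optimum under $\hat w$, and let $T$ be a minimum spanning tree of $\hat w$. Then $w(T)\le19g\,|V|^{1/(g+1)}\St_w(V)$ for all $w\in\Cn$.
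\end{proposition}
\begin{proof}
If both ends of $e\in T$ lie in $A$, then $e\in R(A)$. Otherwise the path of $R(A)$ between them has an edge at least as heavy as $e$ under $\hat w$, and an exchange contradicts uniqueness. In particular, each edge of $T$ is a shortest path under $w$.

Scale so that $\St_w(V)=1$. For $t\in(0,1]$, partition $V$ into at most $3/t$ cells of diameter at most $t$. The edges of $T$ with $w(e)>t$ form a loopless multigraph on the cells. Suppose that at most $2g$ of them form a cycle, and let $A$ be their set of ends. They all lie in $R(A)$. After deleting one of them, we can reconnect $R(A)$ by joining two nodes of one cell, at cost at most $t$. This contradicts optimality. By (F3), with $n=|V|$ and $t_0=n^{-g/(g+1)}$,
\[
w(T)\le nt_0+\int_{t_0}^{1}2(3/t)^{1+1/g}\,dt\le(1+18g)\,n^{1/(g+1)}. 
\]
\qed
\end{proof}

This argument needs the small trees to contain the edges of the large one. For $S\ne V$ they may use different Steiner nodes, and for $\alpha>1$ the exchange gives no contradiction. The general case requires a different method.

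\section{A Geometric Perspective: QRTS-S}
We now present a method called QRTS-S, where S stands for \textbf{s}plitting.

\subsection{Overall Framework}
For $Q\subseteq V$, put
\[
\sta_w(Q)=\min_{c\in Q}\sum_{u\in Q}d_w(u,c).
\]
Visiting $Q$ in \emph{any} order costs at most $2\sta_w(Q)$. If $\sta_w(Q)$ is comparable to $\St_w(Q)$ for all $w\in\Cn$, we can therefore connect $Q$ without knowing $w$. Otherwise, some consistent weight witnesses the failure, and we use that witness to split $Q$. The method has three parts: \textbf{a)} splitting without discarding too many terminals; \textbf{b)} showing that the final sets are cheap in total under the true weight, which may be unrelated to the witnesses; \textbf{c)} contracting these sets and repeating.

\subsection{Hierarchy Design}
\begin{definition}[\textbf{Split}]
An $L$-split of $Q$ under $w$ at scale $t>0$ is a family of at least two subsets of $Q$. Each has at least two nodes and $d_w$-diameter at most $t$, and any two are at distance more than $Lt$.
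\end{definition}

\begin{lemma}[\textbf{Splitting}]\label{lem:split}
Fix $\epsilon\in(0,1/2]$ and $L\ge1$. There is $K=K(k)$ with $320(1+\ln k)\le K\le\polylog(k)$ such that the following holds for every positive $w$. If $2\le|Q|\le k$ and $\sta_w(Q)>K\St_w(Q)$, then $Q$ has an $L$-split $Q_1,\dots,Q_q$ under $w$, at scale at least $\sta_w(Q)/(K|Q|)$, with
\begin{equation}\label{eq:mass}
\sum_j|Q_j|^{1-\epsilon}\ge|Q|^{1-\epsilon}.
\end{equation}
\end{lemma}

Here and below, the constants and the degree in $\polylog(k)$ may depend on the fixed parameters. Inequality \eqref{eq:mass} is preserved under repeated splitting, whatever the depth and whichever weights are used. Power sums serve this purpose in metric Ramsey theory \cite{bartal} and in the separating trees of Mendelson and Vershynin \cite{mendelson}. We need, in addition, that the parts be much smaller in diameter than the gaps between them and that none be a singleton. The choice of scale in the proof is in the spirit of Seymour's region growing \cite{seymour}.

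\subsection{QRTS-S}
The method is given in Alg.~\ref{alg}. The sets in $\Bl$ at the end of the inner loop are called \emph{blocks}. They are the leaves of a hierarchy of splits rooted at $X$.

\begin{algorithm}[t]
\caption{QRTS-S}\label{alg}
\small
\begin{algorithmic}[1]
\State \textbf{Input:} $G,R,S,\epsilon,L$, and $K=K(k)$ from Lemma~\ref{lem:split}, where $|S|\le k$;
\State $X=S$, $U=\emptyset$;
\While{$|X|\ge2$}
 \State $\Bl=\{X\}$;
 \While{some $Q\in\Bl$ and $w\in\Cn$ satisfy $\sta_w(Q)>K\St_w(Q)$}
  \State Replace $Q$ in $\Bl$ by the parts given by Lemma~\ref{lem:split};
 \EndWhile
 \For{$Q\in\Bl$}
  \State Order $Q$ arbitrarily, and add $R(\{u,v\})$ to $U$ for consecutive $u,v$;
  \State Delete from $X$ all but one node of $Q$;
 \EndFor
\EndWhile
\State \textbf{Return} a spanning tree of $U$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fine}
Let $g\ge1$ be an integer, $r\ge4g$ and $\alpha\le1+1/(20g)$. For each $\epsilon\in(0,1/2]$, QRTS-S with $L=20g$ returns a tree $T\supseteq S$ with
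\[
w(T)\le k^{1/(g+1)+\epsilon}\polylog(k)\,\St_w(S)\quad\text{for all }w\in\Cn .
\]
Hence $\tau(r,\alpha)\le1/(g+1)$.
\end{theorem}

To see why the witnesses say anything about the true weight, take one pair of nodes from each of a few blocks. The witness at their lowest common ancestor forces the observed tree to serve two groups of these pairs by disjoint subtrees. That is a property of the tree alone, so it yields an inequality for every consistent weight. These inequalities forbid short cycles of blocks, and the Moore bound applies again.

\subsection{Coarse Samples}
For larger $\alpha$, short cycles can occur. The table still forbids a high-dimensional cube whose directions are separated by consistent weights, and this is enough for a polynomial saving by a randomized model.

\begin{theorem}\label{thm:coarse}
If $\alpha<\lfloor r/2\rfloor$, then $\tau(r,\alpha)\le1-1/(6D)$ with $D=4^{\lfloor\alpha\rfloor+1}$. If $r\ge10\alpha$, the same holds with $D=\lceil16\ln(10\alpha)\rceil$.
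\end{theorem}

The proof bounds a metric analogue of the Natarajan dimension \cite{natarajan}. It then counts shattered sets along a hierarchy, following Pajor \cite{pajor} and Mendelson and Vershynin \cite{mendelson}, with Lemma~\ref{lem:split} supplying the hierarchy. The passage from the resulting packing bound to a spanning tree follows Chazelle and Welzl \cite{chazelle}.

\section{Lower Bounds}
\subsection{Settings}
The hard instances have nodes that are vectors and one candidate weight for each coordinate. That weight charges only for changing its coordinate. Small sets have a tree that is good for all coordinates, while the query does not. We use hypercubes, locally sparse bipartite graphs obtained by the deletion method \cite{alon}, and sparse random complexes of the kind used by Bukh and Goaoc \cite{bukh} for shatter functions.

\begin{theorem}\label{thm:lower}
If $\alpha\ge\lfloor r/2\rfloor$, then $\rho_{r,\alpha}(k)\ge k/4$. Moreover, for all $r$ and $\alpha$,
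\[
\frac{\tau(r,\alpha)}{1-\tau(r,\alpha)}\ge\max\Big\{\frac1{r-1},\ \frac{\alpha-1}{\alpha+1},\ \log_4\alpha-3\Big\},
\]
where the left side is infinite if $\tau=1$. Also, $\tau(4,1)\ge1/3$.
\end{theorem}

\subsection{Analysis}
Theorems \ref{thm:fine}--\ref{thm:lower} imply Theorem~\ref{thm:main}. We list three consequences.

\textbf{O1: The fourth terminal is decisive.} We have $\tau(2,1)=\tau(3,1)=1$, whereas $1/3\le\tau(4,1)\le1/2$.

\textbf{O2: Size cannot replace accuracy.} The exponent tends to zero exactly when both $r\to\infty$ and $\alpha\to1$. If the samples are only known to be $2$-approximate, then six terminals are needed for any polynomial saving, and $\tau(r,2)\ge1/4$ for every $r$.

\textbf{O3: Poor samples are still informative.} For every constant $\alpha$, trees on $2\lfloor\alpha\rfloor+2$ terminals give a polynomial saving. For large $\alpha$ and $r\ge10\alpha$, the saving in the exponent is $1-\tau=\Theta(1/\log\alpha)$.

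\section{Future Directions}
Our results concern what the samples determine, and we make no claim about running time. It is open whether the same exponents can be reached in polynomial time; in QRTS-S, the obstacle is the search for a witness. The exact exponents also remain open, beginning with $\tau(4,1)$. Finally, it would be interesting to know whether exact trees on $\polylog(k)$ terminals give a polylogarithmic ratio for all queries, as Proposition~\ref{prop:warm} suggests, and whether the results extend to Steiner forest.

\begin{thebibliography}{99}
\bibitem{ahuja} Ahuja, R.K., Orlin, J.B.: Inverse optimization. Operations Research \textbf{49} (2001)
\bibitem{alon} Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley (2016)
\bibitem{althofer} Alth\"ofer, I., Das, G., Dobkin, D., Joseph, D., Soares, J.: On sparse spanners of weighted graphs. Discrete Comput. Geom. \textbf{9} (1993)
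\bibitem{bartal} Bartal, Y., Linial, N., Mendel, M., Naor, A.: On metric Ramsey-type phenomena. Annals of Mathematics \textbf{162} (2005)
\bibitem{bodwin} Bodwin, G.: On the structure of unique shortest paths in graphs. In: SODA (2019)
\bibitem{bukh} Bukh, B., Goaoc, X.: Shatter functions with polynomial growth rates. SIAM J. Discrete Math. \textbf{33} (2019)
\bibitem{chazelle} Chazelle, B., Welzl, E.: Quasi-optimal range searching in spaces of finite VC-dimension. Discrete Comput. Geom. \textbf{4} (1989)
\bibitem{cizma} Cizma, D., Linial, N.: Geodesic geometry on graphs. Discrete Comput. Geom. \textbf{68} (2022)
\bibitem{fatemi} Fatemi, P., Maskan, H., Sra, S., Mohajerin Esfahani, P.: Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866 (2026)
\bibitem{ghassemi} Ghassemi, K., Seddighin, M., Seddighin, S.: On the metric distortion of the minimum spanning tree problem. arXiv:2610.23032 (2026)
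\bibitem{hajiaghayi} Hajiaghayi, M., Mahdavi, M.: Ordinal graph optimization: minimum spanning trees, minimum cuts, and maximum cuts. arXiv:2612.31472 (2026)
\bibitem{mendelson} Mendelson, S., Vershynin, R.: Entropy and the combinatorial dimension. Inventiones Mathematicae \textbf{152} (2003)
\bibitem{natarajan} Natarajan, B.K.: On learning sets and functions. Machine Learning \textbf{4} (1989)
\bibitem{pajor} Pajor, A.: Sous-espaces $\ell_1^n$ des espaces de Banach. Hermann (1985)
\bibitem{seymour} Seymour, P.D.: Packing directed circuits fractionally. Combinatorica \textbf{15} (1995)
\bibitem{tahmasebi} Tahmasebi, B., Weber, M.: Dimension-free scaling laws for size generalization: an exponential separation. arXiv:2610.19279 (2026)
\bibitem{tong} Tong, G., Zhao, P., Samizadeh, M.: Query-decision regression between shortest path and minimum Steiner tree. arXiv:2402.02211 (2024)
\end{thebibliography}

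\newpage
\appendix
\section*{Query-decision Regression between Small and Large Steiner Trees (Technical Appendix)}
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:split}}
Put $\lambda=2L+2$. Closed balls of radius $x$ whose centers are more than $\lambda x$ apart have diameter at most $2x$ and mutual distance more than $L\cdot2x$. We first find such balls with a large power sum.

\begin{lemma}\label{lem:balls}
Let $X$ be a metric space with $1\le|X|\le k$ and closed balls $B(u,x)$. Put
\[
H(x)=\frac1{|X|}\sum_{u\in X}\ln\frac{|X|}{|B(u,x)|}.
\]
For each $s>0$ and integer $\sigma\ge1$, there are $x\in[s,\lambda^{\sigma-1}s]$ and balls $B_1,\dots,B_q$ of radius $x$, with centers more than $\lambda x$ apart, such that
\[
\sum_j|B_j|^{1-\epsilon}\ge|X|^{1-\epsilon}\exp\big(\epsilon H(\lambda^\sigma s)-(1-\epsilon)^\sigma\ln k\big).
\]
\end{lemma}
\begin{proof}
Fix $x$. As in the Caro--Wei bound \cite{alon}, order $X$ at random and keep $u$ as a center if it comes first in $B(u,\lambda x)$. The centers are more than $\lambda x$ apart. By the inequality of arithmetic and geometric means, the expected power sum is
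\[
\sum_{u\in X}\frac{|B(u,x)|^{1-\epsilon}}{|B(u,\lambda x)|}
\ge|X|^{1-\epsilon}\exp\big(H(\lambda x)-(1-\epsilon)H(x)\big).
\]
With $H_j=H(\lambda^js)\in[0,\ln k]$, we have
\[
\sum_{j=0}^{\sigma-1}(1-\epsilon)^{\sigma-1-j}\big(H_{j+1}-(1-\epsilon)H_j\big)=H_\sigma-(1-\epsilon)^\sigma H_0 .
\]
The coefficients on the left sum to a number in $[1,1/\epsilon]$. Hence some $j$ satisfies $H_{j+1}-(1-\epsilon)H_j\ge\epsilon H_\sigma-(1-\epsilon)^\sigma\ln k$. Take $x=\lambda^js$. \qed
\end{proof}

\textbf{Parameters.} Define
\begin{gather*}
\sigma_1=\Big\lceil\frac{\ln\ln(3k)}\epsilon\Big\rceil,\qquad
\Lambda=5\lambda^{\sigma_1},\qquad p_0=(6\Lambda)^{-1/\epsilon},\\
\sigma_2=\Big\lceil\frac1\epsilon\ln\frac{32\ln(3k)}{\epsilon p_0}\Big\rceil\ge\sigma_1,\qquad
K=\frac{320\,\lambda^{\sigma_2}(1+\ln k)}\epsilon .
\end{gather*}
For fixed $\epsilon$ and $L$, each of $\Lambda$, $1/p_0$ and $K$ is at most $\polylog(k)$. We also have $(1-\epsilon)^{\sigma_1}\ln k\le1$ and $(1-\epsilon)^{\sigma_2}\ln k\le\epsilon p_0/32$.

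Write $d=d_w$ and $n=|Q|$, and let $c$ attain $\sta_w(Q)$. Choose $y>0$ to maximize $y\cdot|\{u\in Q:d(u,c)\ge y\}|$. Call the nodes with $d(u,c)\ge y$ \emph{outliers}, let $m\ge1$ be their number, and put $p=m/n$. The $j$-th largest distance from $c$ is at most $ym/j$, so
\begin{equation}\label{eq:weak}
K\St_w(Q)<\sta_w(Q)\le ym(1+\ln k).
\end{equation}
Consequently, every $s\ge y/(5\lambda^{\sigma_2})$ satisfies
\begin{equation}\label{eq:isolated}
\frac{2\St_w(Q)}s\le\frac{\epsilon m}{32}
\qquad\text{and}\qquad s\ge\frac{\sta_w(Q)}{Kn}.
\end{equation}
In both cases below, the split has scale $2x\ge s$ for such an $s$. This gives the required bound on the scale.

\textbf{Case 1: $p\le p_0$.} Let $s=y/\Lambda$, and let $X$ consist of the outliers that have another outlier within distance $s$. Applying (F2) to the outliers together with $c$, and using \eqref{eq:isolated}, gives $|X|\ge m/2$. Lemma~\ref{lem:balls} with $\sigma=\sigma_1$ gives balls of $X$ with radius $x\in[s,y/(5\lambda)]$ and power sum at least $(m/2)^{1-\epsilon}/e\ge m^{1-\epsilon}/6$. Each has at least two nodes, by the definition of $X$.

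Add the set $B_0=\{u\in Q:d(u,c)<s\}$. Its diameter is at most $2x$, and its distance from $X$ exceeds $y-s\ge(5\lambda-1)x>2Lx$. The choice of $y$ gives $|B_0|\ge n(1-\Lambda p)$. Since $p\le p_0$, we have $\Lambda p\le p^{1-\epsilon}/6\le1/6$. Thus $|B_0|\ge5n/6>1$, and the total power sum is at least
\[
n^{1-\epsilon}\big(1-\Lambda p+p^{1-\epsilon}/6\big)\ge n^{1-\epsilon}.
\]

\textbf{Case 2: $p>p_0$.} We claim that every ball $B$ of $Q$ with radius $z=y/5$ misses at least $m/4$ nodes. This is clear if $|B|\le3n/4$. Otherwise, let $u$ be its center. The optimality of $c$ gives
\[
0\ge\sum_{v\in Q}\big(d(v,c)-d(v,u)\big)\ge|B|\big(d(u,c)-2z\big)-(n-|B|)\,d(u,c).
\]
This forces $d(u,c)\le3z$. So $B$ lies within $4z<y$ of $c$ and misses all outliers, proving the claim.

Let $s=y/(5\lambda^{\sigma_2})$, and let $X$ consist of the nodes of $Q$ that have another node of $Q$ within distance $s$. By (F2) and \eqref{eq:isolated}, $|Q\setminus X|\le\epsilon m/32$. Hence $|X|\ge ne^{-\epsilon p/16}$. Every ball of radius $y/5$ misses at least $m/8$ nodes of $X$, so $H(y/5)\ge p/8$ in $X$. Lemma~\ref{lem:balls} with $\sigma=\sigma_2$ gives balls with at least two nodes each and power sum at least
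\[
n^{1-\epsilon}\exp\Big(-\frac{\epsilon p}{16}+\frac{\epsilon p}8-\frac{\epsilon p}{32}\Big)>n^{1-\epsilon}.
\]
The strict inequality shows that there are at least two balls. \qed

\subsection{Proof of Theorem \ref{thm:fine}}
Put $\ell=2g$ and $\delta=\alpha-1$. Then $r\ge2\ell$, $\delta\le1/(10\ell)$ and $L=10\ell$. Consider one round of the outer loop. The inner loop terminates because the parts of a split are proper subsets. The blocks are disjoint, have at least two nodes each, and satisfy
\begin{equation}\label{eq:blocks}
\sum_{Q\in\Bl}|Q|^{1-\epsilon}\ge|X|^{1-\epsilon},\qquad
\sta_w(Q)\le K\St_w(Q)\quad(Q\in\Bl,\ w\in\Cn).
\end{equation}
A \emph{system} is a list of at most $\ell$ pairs $\{u_i,v_i\}$, with $u_i\ne v_i$, such that each pair lies in a block and different pairs lie in different blocks. For a set $I$ of its indices, let $A_I=\bigcup_{i\in I}\{u_i,v_i\}$.

\begin{lemma}\label{lem:bipart}
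In a system, every index set $I$ with $|I|\ge2$ has a partition into nonempty sets $I',I''$ such that
\[
\St_w(A_{I'})+\St_w(A_{I''})\le\alpha\St_w(A_I)\quad\text{for all }w\in\Cn .
\]
\end{lemma}
\begin{proof}
Let $w'\in\Cn$ and $t'$ be the weight and scale of the split at the lowest common ancestor of the blocks indexed by $I$. Each pair lies in one part of this split, and at least two parts are met. Hence $d_{w'}(u_i,v_i)\le t'<\St_{w'}(A_I)/L$ for all $i\in I$.

Prune $R(A_I)$ until all leaves lie in $A_I$. Cut the resulting tree at its terminals and branching nodes. This yields at most $2|A_I|-3<4\ell$ paths. Delete the edges and interior nodes of the path that is heaviest under $w'$. Two disjoint trees remain, each containing a terminal. If they separated some pair, we could reconnect them through that pair and obtain
\[
1\le\Big(1-\frac1{4\ell}\Big)\alpha+\frac1L\le1-\frac1{4\ell}+\frac2{10\ell}<1 ,
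\]
after dividing by $\St_{w'}(A_I)$. So the two trees partition the pairs. Under any $w\in\Cn$, their total weight is at most $w(R(A_I))\le\alpha\St_w(A_I)$. \qed
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $w\in\Cn$ and $t>0$. No system of $j\ge2$ pairs, indexed cyclically by $[j]$, satisfies
\[
d_w(u_i,v_i)\ge t,\qquad d_w(v_i,u_{i+1})\le\frac t{2\ell}\quad(i\in[j]),\qquad\St_w(A_{[j]})\le2\ell t .
\]
\end{lemma}
\begin{proof}
Suppose that one does. Write $f(I)=\St_w(A_I)$ and $I_0=[j]$. As long as $|I_a|\ge2$, use Lemma~\ref{lem:bipart} to partition $I_a$ into $I_{a+1}$ and $J_{a+1}$, named so that $f(I_{a+1})\le f(J_{a+1})$. Then
\[
f(I_{a+1})+f(J_{a+1})\le f(I_a)+\delta f(I_a),\qquad f(I_{a+1})\le\frac\alpha2f(I_a).
\]
The process ends with a singleton $\{i\}$. Summing the first inequality, and using the second to bound the errors by a geometric series, gives
\[
d_w(u_i,v_i)+\sum_af(J_a)\le f(I_0)+\frac{2\delta}{1-\delta}f(I_0)<f(I_0)+\frac t2 .
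\]
The last step uses $4\ell\delta/(1-\delta)\le0.4/0.95<1/2$.

Now take optimal trees for the sets $A_{J_a}$, together with shortest paths from $v_h$ to $u_{h+1}$ for all $h\in[j]$. Their union connects $v_i,u_{i+1},v_{i+1},\dots,u_i$, which is all of $A_{I_0}$. Hence $f(I_0)\le\sum_af(J_a)+t/2$. The two bounds give $d_w(u_i,v_i)<t$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:total}
For all $w\in\Cn$,
\[
\sum_{Q\in\Bl}\St_w(Q)\le\big(1+20\ell\,k^{1/(g+1)}\lceil\log_2k\rceil\big)\St_w(X).
\]
\end{lemma}
\begin{proof}
Scale so that $\St_w(X)=1$, and put $b=\lceil\log_2k\rceil$. In each block $Q$, choose nested sets $Y_0(Q)\subseteq\dots\subseteq Y_b(Q)$, where $Y_i(Q)$ is a maximal subset with pairwise distances greater than $2^{-i}$. The set $Y_0(Q)$ is a singleton. For $i\ge1$, join each node of $Y_i(Q)\setminus Y_{i-1}(Q)$ to a node of $Y_{i-1}(Q)$ within distance $2^{1-i}$. Let $m_i\le k$ count these level-$i$ joins over all blocks. Every remaining node is within $1/k$ of $Y_b(Q)$. Therefore
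\begin{equation}\label{eq:levels}
\sum_{Q\in\Bl}\St_w(Q)\le1+\sum_{i=1}^b2^{1-i}m_i .
\end{equation}

Fix $i$ and put $t=2^{-i}$. By (F1), partition $X$ into $N\le5\ell/t$ cells of diameter at most $t/(2\ell)$. The level-$i$ joins form a multigraph $\Gamma$ on the cells. A cell contains at most one node of each $Y_i(Q)$. So $\Gamma$ has no loops, and the joins of any one block form a forest in $\Gamma$.

Suppose that $\Gamma$ has a cycle of length at most $\ell$, and let $A$ be the set of ends of its joins. Following the cycle and omitting one join gives
\[
\St_w(A)\le2(\ell-1)t+t/2\le2\ell t .
\]
Form the simple bipartite graph on blocks and cells in which each node of $A$ is an edge between its block and its cell. The cycle of $\Gamma$ induces a closed walk in this graph. Two consecutive joins of the cycle belong to different blocks. The walk visits their common cell exactly once, entering and leaving by different edges. Hence the bipartite graph contains a cycle, which passes through at least two and at most $\ell$ blocks. Each of these blocks $Q$ contributes two distinct nodes of $A\cap Y_i(Q)$, and consecutive pairs meet in a cell. This system contradicts Lemma~\ref{lem:cycle}.

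By (F3), $m_i\le2N^{1+1/g}$. Together with $m_i\le k$, this gives
\[
m_i\le k^{1/(g+1)}\big(2N^{1+1/g}\big)^{g/(g+1)}\le10\ell\,k^{1/(g+1)}/t .
\]
Substituting into \eqref{eq:levels} proves the lemma. \qed
\end{proof}

By \eqref{eq:table} and \eqref{eq:blocks}, a round adds weight at most $2\alpha K\sum_Q\St_w(Q)$. By Lemma~\ref{lem:total}, this is at most $k^{1/(g+1)}\polylog(k)\St_w(S)$. The number of terminals deleted in the round is
\[
\sum_Q(|Q|-1)\ge\frac12\sum_Q|Q|^{1-\epsilon}\ge\frac{|X|}{2k^{\epsilon}} .
\]
So there are at most $1+2k^\epsilon\ln k$ rounds. Every deleted terminal is connected to one that survives its round, so the final $U$ is connected and contains $S$. This proves the bound on $w(T)$. Since $\epsilon$ is arbitrary, $\tau\le1/(g+1)$. \qed

\subsection{Proof of Theorem \ref{thm:coarse}}
Fix $\theta\in(0,1/4]$ so small that
\begin{equation}\label{eq:theta}
\alpha\,\frac{1+r\theta}{1-2\theta}<\lfloor\alpha\rfloor+1 .
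\end{equation}
A \emph{test} is a triple $(w,a,b)$ with $w\in\Cn$ and distinct $a,b\in S$. A node $x$ has value $0$ on this test if $d_w(x,a)\le\theta d_w(a,b)$, and value $1$ if $d_w(x,b)\le\theta d_w(a,b)$. Otherwise it has no value. Nodes with opposite values are at distance at least $(1-2\theta)d_w(a,b)$. A set $Q$ \emph{shatters} a set $P$ of tests if every vector in $\{0,1\}^P$ is the vector of values of some node of $Q$.

\begin{lemma}\label{lem:dim}
In either case of Theorem~\ref{thm:coarse}, $S$ shatters no set of $D$ tests.
\end{lemma}
\begin{proof}
Suppose that it shatters the tests $(w_i,a_i,b_i)$, $i\in[D]$, each scaled so that $d_{w_i}(a_i,b_i)=1$. Given $2h\le r$ distinct words in $\{0,1\}^D$, choose a set $A\subseteq S$ of $2h$ nodes realizing them. Then $\St_{w_i}(A)\le1+r\theta$ for all $i$.

Pair up the nodes of $A$ so that their paths in $R(A)$ have the fewest edges in total. These paths are edge-disjoint, since two paths sharing an edge could be shortened by pairing their ends on each side of it. If $n_i$ of the $h$ pairs differ in coordinate $i$, then
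\[
(1-2\theta)n_i\le w_i(R(A))\le\alpha(1+r\theta).
\]
By \eqref{eq:theta}, $n_i\le\lfloor\alpha\rfloor$ for all $i$. It remains to choose words that make this impossible.

In the first case, take $h=\lfloor\alpha\rfloor+1\le r/2$. Index the $D=2^{2h}$ coordinates by the subsets of $[2h]$, and let word $j$ indicate the subsets containing $j$. For any pairing, some coordinate separates all $h$ pairs, a contradiction.

In the second case, take $h=\lfloor4\alpha\rfloor+1\le5\alpha\le r/2$. By Hoeffding's inequality, two random words differ in fewer than $D/4$ places with probability at most $e^{-D/8}\le(10\alpha)^{-2}$. So there are $2h$ words with pairwise Hamming distances at least $D/4$. For these words, $\sum_in_i\ge hD/4>\alpha D$, again a contradiction. \qed
\end{proof}

Let $K$ be given by Lemma~\ref{lem:split} for $\epsilon=1/2$ and $L=2+2/\theta$. Let $\Cn_1=\{w\in\Cn:\St_w(S)=1\}$.

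\begin{lemma}\label{lem:pack}
Let $\bar d$ be a finite convex combination of metrics $d_w$ with $w\in\Cn_1$. Every $X\subseteq S$ with $|X|\ge2$ has distinct nodes $u,v$ with $\bar d(u,v)\le4K|X|^{-1/(6D)}$.
\end{lemma}
\begin{proof}
Let $\eta\in(0,1]$ be the smallest $\bar d$-distance in $X$, and put $t_0=\eta/(4K)$. We must show that $|X|\le t_0^{-6D}$.

\emph{The hierarchy.} Sample $m=\lceil16\eta^{-1}\ln k\rceil$ weights independently according to the convex combination. All distances within $S$ lie in $[0,1]$. By the Chernoff bound, a given pair in $X$ has average sampled distance below $\eta/2$ with probability at most $e^{-m\eta/8}\le k^{-2}$. Fix a sample for which this happens for no pair.

For $Q\subseteq X$ with $|Q|\ge2$, the sum of $d_w$ over unordered pairs in $Q$ is at most $(|Q|-1)\sta_w(Q)$. So some sampled $w$ has $\sta_w(Q)\ge\eta|Q|/4$. If $|Q|>1/t_0$, this exceeds $K\ge K\St_w(Q)$, and Lemma~\ref{lem:split} splits $Q$ under $w$ at scale at least $t_0$. Starting from $X$, split until all leaves have at most $1/t_0$ nodes. By \eqref{eq:mass}, there are at least $\sqrt{t_0|X|}$ leaves.

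\emph{The tests.} For each sampled $w$, use (F1) to choose $Z_w\subseteq S$ with $|Z_w|\le3/t_0$ such that every node of $S$ is within $t_0$ of $Z_w$. Consider only tests $(w,a,b)$ with $w$ sampled and $a,b\in Z_w$. Since $K\ge320(1+\ln k)$, we have $10m\le1/t_0$. So there are at most $9m/t_0^2\le t_0^{-3}-1$ such tests. Let $\sh(Q)$ count the sets of these tests shattered by $Q$, including the empty set. Lemma~\ref{lem:dim} gives
\[
\sh(X)\le t_0^{-3(D-1)} .
\]

\emph{The count.} We claim that $\sh(Q)\ge\sum_j\sh(Q_j)$ at each split $Q_1,\dots,Q_q$ of the hierarchy. Let $w$ and $t\ge t_0$ be its weight and scale. Choose $a_j\in Z_w$ within $t_0$ of some node of $Q_j$. All of $Q_j$ is within $2t$ of $a_j$, and $d_w(a_i,a_j)>(L-2)t=2t/\theta$ for $i\ne j$. Thus the test $(w,a_i,a_j)$ has value $0$ on $Q_i$ and value $1$ on $Q_j$. Call these tests \emph{new}. Nodes with opposite values on a new test are more than $4t$ apart. Hence no set shattered by a single part contains a new test.

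Suppose that $P$ is shattered by exactly the parts $Q_j$ with $j\in J\ne\emptyset$, and let $i=\min J$. Then $Q$ shatters $P$, and it shatters $P\cup\{(w,a_i,a_j)\}$ for each $j\in J\setminus\{i\}$. These are $|J|$ distinct sets. Removing the new test recovers $P$, so different sets $P$ give disjoint collections. This proves the claim.

Every leaf shatters the empty set. Therefore $\sqrt{t_0|X|}\le\sh(X)\le t_0^{-3(D-1)}$, which implies $|X|\le t_0^{-6D}$. \qed
\end{proof}

Given $\bar d$, repeatedly join a closest pair of the remaining terminals and delete one of the two. This produces a spanning tree of the complete graph on $S$ with $\bar d$-length at most
\[
4K\sum_{n=2}^kn^{-1/(6D)}\le5Kk^{1-1/(6D)}=:B .
\]
There are finitely many spanning trees on $S$. By the minimax theorem, for each finite subset of $\Cn_1$ there is a distribution over these trees whose expected $d_w$-length is at most $B$ for every $w$ in the subset. Each such constraint is closed and the simplex of distributions is compact, so one distribution works for all of $\Cn_1$.

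Draw a tree from this distribution, replace each pair $\{u,v\}$ by $R(\{u,v\})$, and return a spanning tree of the union. This model uses only $G$, $R$ and $S$, and has ratio at most $\alpha B$. Hence $\tau\le1-1/(6D)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{lemma}\label{lem:template}
Let $w_1,\dots,w_m$ be nonnegative weights that satisfy \eqref{eq:table} for one table, and suppose that $\bar w=\sum_iw_i$ is positive. Then, for $|S|\ge2$,
\[
\St_{\bar w}(S)\le\rho_{r,\alpha}(|S|)\sum_i\St_{w_i}(S).
\]
\end{lemma}
\begin{proof}
Since $\St_{w+w'}\ge\St_w+\St_{w'}$, each $w_i+\eta\bar w$ with $\eta>0$ is consistent. A model with ratio $\rho$ returns the same random tree $T$ for all these weights. Thus $\Ex[w_i(T)]\le\rho\St_{w_i+\eta\bar w}(S)$. Let $\eta\to0$ and sum over $i$. \qed
\end{proof}

In all constructions, the nodes are vectors with $m$ coordinates. The weight $w_i(uv)$ is $1$ if $u_i\ne v_i$ and $0$ otherwise.

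\textbf{The linear bound.} Let $G$ be the hypercube whose $m=2^k$ coordinates are indexed by the subsets of $[k]$. Terminal $j\in[k]$ indicates the subsets containing $j$. The terminals are at pairwise Hamming distance $m/2$, so $\St_{\bar w}(S)\ge km/4$ by (F2). On the other hand, $\St_{w_i}(S)\le1$ for every $i$.

For $|A|\le r$, join a coordinatewise majority vector of $A$ to each node of $A$ by a Hamming geodesic. Let $R(A)$ be a spanning tree of the union. It changes coordinate $i$ at most $\lfloor r/2\rfloor$ times, and never if that coordinate is constant on $A$. So \eqref{eq:table} holds when $\alpha\ge\lfloor r/2\rfloor$, and Lemma~\ref{lem:template} gives $\rho_{r,\alpha}(k)\ge k/4$.

\textbf{Complete graphs.} For the other bounds, let $G$ be the complete graph on a set $F\subseteq[N]^m$, and let $S=F$. Write $A_i$ for the set of $i$-th coordinates of $A$. Then $\St_{w_i}(A)=|A_i|-1$ and $\St_{\bar w}(F)\ge|F|-1$. Call $F$ \emph{admissible} if one table satisfies \eqref{eq:table} for all $w_i$. In that case Lemma~\ref{lem:template} gives $\rho_{r,\alpha}(|F|)\ge(|F|-1)/(mN)$. Hence admissible sets of size $\Omega(N^{1+\gamma})$, for fixed $m$ and infinitely many $N$, imply
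\begin{equation}\label{eq:gamma}
\frac\tau{1-\tau}\ge\gamma .
\end{equation}

\textbf{Two coordinates.} Let $m=2$ and $\delta=\alpha-1$, and view $F$ as the edge set of a bipartite graph with $N$ vertices on each side. Call a connected subgraph with $v\ge2$ vertices and $e\le r$ edges \emph{bad} if its cycle rank $\mu=e-v+1$ exceeds $\delta(v-2)/2$.

We claim that $F$ is admissible if it has no bad subgraph. Let $A\subseteq F$ have $2\le|A|\le r$ and, by symmetry, $|A_1|\le|A_2|$. Summing over its components shows that the cycle rank of $A$ is at most
\[
\delta(|A_1|+|A_2|-2)/2\le\delta(|A_2|-1).
\]
List the edges of a spanning forest of $A$ component by component, so that each edge except the first of its component touches an earlier one. In $G$, join each such edge to an earlier one that it touches. Join the first edge of every later component to any earlier edge. A join changes a coordinate only when it introduces a new value of that coordinate. The costs so far are therefore $|A_1|-1$ and $|A_2|-1$. Finally, join each remaining edge of $A$ to a forest edge with the same first coordinate. This adds nothing under $w_1$ and at most $\delta(|A_2|-1)$ under $w_2$. The claim follows.

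Now let $0<\gamma<\max\{1/(r-1),\delta/(2+\delta)\}$, and include each bipartite edge independently with probability $N^{\gamma-1}$. A bad subgraph has $\mu\ge1$, so $e-1\le(r-1)\mu$. If $\delta>0$, it also has $e-1=\mu+v-2<\mu(2+\delta)/\delta$. Hence $\gamma(e-1)<\mu$, and its expected number of copies is
\[
O\big(N^{v+(\gamma-1)e}\big)=O\big(N^{1-\mu+\gamma e}\big)=o(N^{1+\gamma}).
\]
There are finitely many types of bad subgraph. Deleting one edge from every copy leaves $\Omega(N^{1+\gamma})$ edges in expectation. By \eqref{eq:gamma}, this proves the bounds $1/(r-1)$ and $\delta/(2+\delta)=(\alpha-1)/(\alpha+1)$.

For $r=4$, incidence graphs of projective planes have $\Omega(N^{3/2})$ edges and no $4$-cycle, hence no bad subgraph. This gives $\tau(4,1)\ge1/3$.

\textbf{Many coordinates.} The last bound is trivial for $\alpha<64$. Otherwise put $m=\lfloor\log_4\alpha\rfloor\ge3$, so that $(m+1)2^{m+1}\le4^m\le\alpha$. For every nonempty $I\subseteq[m]$, mark each tuple in $[N]^I$ independently with probability $N^{-1/2^m}$. Let $F$ consist of the vectors all of whose projections are marked. Then $\Ex|F|\ge N^{m-1}$.

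Given $e\le r$ distinct tuples in one $[N]^I$, let $v$ be the number of values they use, summed over the coordinates. For fixed $I$, $e$ and $v$, there are $O(N^v)$ such configurations. If $e>2^m(v+2)$, each is fully marked with probability less than $N^{-v-2}$. So, with probability $1-O(N^{-2})$, every marked configuration satisfies $e\le2^m(v+2)$. Since $|F|\le N^m$, some outcome has this property and $|F|\ge N^{m-1}-O(N^{m-2})$.

This $F$ is admissible. Given $A\subseteq F$ with $2\le|A|\le r$, order the coordinates so that $|A_1|\le\dots\le|A_m|$. Let $R(A)$ be the path through $A$ in lexicographic order. If $|A_i|=1$, it costs nothing under $w_i$. Otherwise its cost is at most the number of distinct prefixes of length $i$. These form a marked configuration with $v\le m|A_i|$, so
\[
w_i(R(A))\le2^m(m|A_i|+2)\le(m+1)2^{m+1}(|A_i|-1)\le\alpha\St_{w_i}(A).
\]
By \eqref{eq:gamma}, $\tau/(1-\tau)\ge m-2\ge\log_4\alpha-3$. \qed

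\subsection{Proof of Theorem \ref{thm:main}}
Part a) follows from Theorems \ref{thm:coarse} and \ref{thm:lower}. In part b), the lower bound is equivalent to $\tau/(1-\tau)\ge1/(r-1)$. The upper bound is trivial for $r\le3$, and otherwise it is Theorem~\ref{thm:fine} with $g=\lfloor r/4\rfloor$.

For part c), put $\kappa=\tau/(1-\tau)$ and $z=1/r+\ln\alpha$. If $\alpha\le256$, concavity gives $(\alpha-1)/(\alpha+1)=\tanh(\frac12\ln\alpha)\ge\frac16\ln\alpha$. If $\alpha\ge256$, then $\log_4\alpha-3\ge\frac14\log_4\alpha\ge\frac16\ln\alpha$. Theorem~\ref{thm:lower} therefore gives
\[
\kappa\ge\max\Big\{\frac1r,\ \frac{\ln\alpha}6\Big\}\ge\frac z7 .
\]
For the upper bound, first suppose that $z\le1/40$, and put $g=\lfloor1/(40z)\rfloor\ge1/(80z)$. Then $r\ge1/z\ge4g$ and $\alpha-1\le2z\le1/(20g)$. Theorem~\ref{thm:fine} gives $\kappa\le1/g\le80z$. If $z>1/40$, Theorem~\ref{thm:coarse} gives
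\[
\kappa\le6\lceil16\ln(10\alpha)\rceil\le96\ln\alpha+228\le10^4z .
\]
\qed

\end{document}
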